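# THE MEMORY REQUIRED FOR ADAPTIVE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample is to be assigned to one of m classes whose mutually absolutely continuous distributions depend on a nuisance parameter with A values. Rukhin's condition determines when ignorance of this parameter costs nothing in the error exponent. We show that it can still multiply the required number of memory bits by A. The n observations are read once by a finite-state machine whose transitions may depend on time. With the parameter known, $n^{1+o(1)}$ states are necessary and sufficient for the optimal exponent. We construct normal families in dimension 2A that satisfy Rukhin's condition and for which every adaptive procedure needs at least a constant times $n^A$ states. Conversely, under this condition $n^{A+o(1)}$ states always suffice, whatever the number of classes. In the worst case over families satisfying the condition, the power of n needed for a fraction ξ of each optimal exponent is 1 for $0<\xi\le 1/2$. For $1/2<\xi\le1$ it lies between $\lceil(2-1/\xi)A\rceil$ and the next integer.

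Key words: Adaptive classification, nuisance parameter, Chernoff exponent, finite memory, majority vote, lower bounds.

## 1. INTRODUCTION

Independent observations $x_1,\dots,x_n$ have a common distribution $P_i^\alpha$. The class $i\in\{1,\dots,m\}$, $m\ge2$, is to be identified, and $\alpha\in\{1,\dots,A\}$ is an unknown nuisance parameter. Throughout, the distributions are mutually absolutely continuous, and $P_i^\alpha\ne P_k^\alpha$ for $i\ne k$. For fixed positive prior probabilities $\pi_i$, a procedure δ has error probabilities

$$P_e^\alpha=\sum_i\pi_iP_i^\alpha(\delta\ne i).$$

For distributions P and Q with densities p and q, put $\rho(P,Q)=\inf_{0\le s\le1}\int p^sq^{1-s}d\mu$, and let

$$\rho_\alpha=\max_{i\ne k}\rho(P_i^\alpha,P_k^\alpha),\qquad c_\alpha=-\log\rho_\alpha .$$

When α is known, the Bayes rule has $(P_e^\alpha)^{1/n}\to\rho_\alpha$ (Chernoff 1952, Krafft and Puri 1974). We say that a procedure not depending on α *attains efficiency* ξ if

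$$\limsup_{n\to\infty}\,(P_e^\alpha)^{1/n}\le\rho_\alpha^{\,\xi}\qquad\text{for every }\alpha .$$

A procedure is *adaptive* if it attains efficiency 1.

Rukhin (1982, 1983) studied the existence of adaptive procedures. The second of these papers gives a pairwise criterion and shows that a weighted maximum likelihood rule is adaptive whenever the criterion holds. Liese and Miescke (1999) treated more general sequences of experiments. Feder and Merhav (2002) studied the largest fraction of the exponent that can be attained universally.

The weighted maximum likelihood rule compares mA likelihoods. How much of this information has to be kept while the sample is being read? A *procedure with W states* is a recursion

$$q_0=1,\qquad q_t=\varphi_t(q_{t-1},x_t)\in\{1,\dots,W\},\qquad \delta=\psi(q_n).$$

The measurable maps $\varphi_t$ and ψ may depend on n, on the family, and on a random seed independent of the data. Neither the clock nor the seed is counted as memory. A counter with range of order n takes of order n states, so $n^d$ states correspond to d such counters.

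For a given family and ξ, consider the infimum of $\limsup_n\log W_n/\log n$ over procedures with $W_n$ states that attain efficiency ξ. Let $\kappa_{m,A}(\xi)$ be the supremum of this number over the families that admit an adaptive procedure. We prove that, for all $m\ge2$ and $A\ge1$,

$$\kappa_{m,A}(\xi)=1,\qquad 0<\xi\le\tfrac12, \tag{1.1}$$

$$\lceil(2-1/\xi)A\rceil\le\kappa_{m,A}(\xi)\le\min\{A,\ \lceil(2-1/\xi)A\rceil+1\},\qquad \tfrac12<\xi\le1. \tag{1.2}$$

In particular, $\kappa_{m,A}(1)=A$. One counter serves any number of classes when α is known, but adaptation can require one counter for each value of α. A single counter always secures half of each exponent in such families. No fixed number of counters guarantees a fixed larger fraction for all A.

Testing with finite memory goes back to Cover (1969) and Hellman and Cover (1970). See the survey by Berg, Ordentlich and Shayevitz (2023) and, for adversarial hypotheses, Managoli and Prabhakaran (2026). That literature mostly concerns the error attainable with a fixed number of states.

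The closest lower bounds known to us are those of Wang (2024) for deterministic approximate counting on worst-case inputs. They include an $n^{\Omega(A)}$ bound on the number of states for A parallel binary streams. Our Lemma 1 is a variant of Wang's argument, which uses the labelling of states by extreme counts from Ajtai et al. (2022). We need the exact power of n, and also a one-sided conclusion in which one of the two confused counts is nearly zero. The lemma is then applied to a family for which this confusion causes errors although Rukhin's condition holds. Our upper bounds extend the cancellation step in the majority vote of Boyer and Moore (1991) to vectors of scores; see also Misra and Gries (1982).

Section 2 contains the theorems, Section 3 discusses their meaning, and Section 4 gives examples. Three lemmas are proved in the Appendix.

## 2. BOUNDS ON THE MEMORY OF ADAPTIVE PROCEDURES

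For $a=(i,\alpha)$ write $i(a)=i$, $c_a=c_\alpha$ and $P_a=P_i^\alpha$, and let $f_a$ be the density of $P_a$. Theorem 1 of Rukhin (1983), in the reformulation given there, states that an adaptive procedure exists if and only if the following holds. Whenever $i(a)\ne i(b)$, there is $s=s_{ab}\in(0,1)$ with

$$\int f_a^{\,s}f_b^{\,1-s}\,d\mu\le\exp\{-sc_a-(1-s)c_b\}. \tag{2.1}$$

The criterion is stated there with an infimum over s. The two forms agree because the ratio of the two sides of (2.1) is continuous on [0,1] and exceeds 1 at the endpoints. For pairs with the same α, (2.1) is automatic.

For $d=0,\dots,A$ put

$$\xi_d=\frac{A}{2A-d},\qquad\text{so that}\qquad \Big(1-\frac dA\Big)\xi_d=1-\xi_d. \tag{2.2}$$

**Theorem 1.** Let $m\ge2$, $A\ge1$ and $\varepsilon_0>0$. There are a family of nonsingular normal distributions on $\mathbb R^{2A}$ with diagonal covariance matrices, and constants $\eta>0$ and $n_0$, with the following properties.

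(i) All $c_\alpha$ have a common value c, and (2.1) holds, strictly for pairs with different nuisance values.

(ii) For $d=0,\dots,A-1$ and $n\ge n_0$, every procedure with at most $\eta n^{d+1}$ states satisfies

$$\max_\alpha P_e^\alpha\ge\exp\{-nc(\xi_d+\varepsilon_0)\}.$$

*Proof.* Let $\varepsilon=\min(\varepsilon_0/12,1/2)$. Choose $H\ge1$ and then $0<h\le\varepsilon/A$ so that

$$1-\varepsilon<\Big(\frac H{H+1}\Big)^2,\qquad \Big(\frac H{H+1}\Big)^2+h<\Big(\frac{2H}{2H+1}\Big)^2 .$$

For $x=(y,w)\in\mathbb R^A\times\mathbb R^A$ define

$$g_{1\alpha}(x)=(1-y_\alpha)^2+hw_\alpha^2+\sum_{\beta\ne\alpha}(hy_\beta^2+4H^2w_\beta^2),$$

$$g_{2\alpha}(x)=H^2y_\alpha^2+(1-w_\alpha)^2+h\sum_{\beta\ne\alpha}(y_\beta^2+w_\beta^2).$$

If $i(a)\ge3$, let $g_a$ be the squared distance from a point. These points are placed so far apart that each such set $\{g_a\le2\}$ is disjoint from every other set $\{g_b\le2\}$. Let $Q_a$ be the matrix of the quadratic part of $g_a$. For a large constant M set

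$$f_a(x)=(M/\pi)^A(\det Q_a)^{1/2}\exp\{-Mg_a(x)\}.$$

*Proof of (i).* Gaussian integration gives

$$\int f_a^{\,s}f_b^{\,1-s}dx=k_{ab}(s)\exp\Big\{-M\min_x[sg_a(x)+(1-s)g_b(x)]\Big\},$$

where $k_{ab}$ is positive and continuous on [0,1] and does not depend on M. Hence, as $M\to\infty$,

$$-\log\rho(P_a,P_b)=MG_{ab}+O(1),\qquad G_{ab}=\max_s\min_x[sg_a+(1-s)g_b]. \tag{2.3}$$

The minimum splits over coordinates, and

$$\max_s\min_t\,[s(1-t)^2+(1-s)H^2t^2]=\Big(\frac H{H+1}\Big)^2 .$$

For the pair $(1,\alpha),(2,\alpha)$, the coordinate $y_\alpha$ gives this expression, $w_\alpha$ contributes at most h, and the other coordinates contribute zero. The value $G_0$ of $G_{ab}$ for this pair therefore satisfies

$$1-\varepsilon<G_0<\Big(\frac{2H}{2H+1}\Big)^2 .$$

For a pair $(1,\alpha),(2,\beta)$ with $\alpha\ne\beta$, the coordinate $w_\beta$ alone gives $G_{ab}\ge(2H/(2H+1))^2$. For a pair involving a class $i\ge3$, taking $s=1/2$ gives $G_{ab}\ge1$.

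Thus for large M we have $c_\alpha=-\log\rho(P_1^\alpha,P_2^\alpha)>(1-\varepsilon)M$. Permuting coordinates shows that this number c does not depend on α. Every other pair from different classes has $\rho(P_a,P_b)<e^{-c}$. This proves (i).

*Proof of (ii).* Let Λ consist of the points $(y,0)$ with $y\in\{0,1\}^A$ and the points $(0,\mathbf e_\alpha)$, where $\mathbf e_\alpha$ is the α-th unit vector. On this set,

$$\begin{aligned}
g_{1\alpha}(y,0)&\le1-y_\alpha+\varepsilon, &\qquad g_{1\alpha}(0,\mathbf e_\alpha)&\le1+\varepsilon,\\
g_{2\alpha}(y,0)&\le1+H^2y_\alpha+\varepsilon, & g_{2\alpha}(0,\mathbf e_\alpha)&=0 .
\end{aligned}\tag{2.4}$$

Choose a ball V about the origin, of radius less than 1/2, such that $g_a(x+\zeta)\le g_a(x)+\varepsilon$ for all a, $x\in\Lambda$ and $\zeta\in V$. This choice does not involve M. We may therefore fix M so large that (i) holds and

$$f_a(x+\zeta)\ge\exp\{-M(g_a(x)+\varepsilon)\}/\operatorname{vol}V,\qquad x\in\Lambda,\ \zeta\in V .$$

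The balls $x+V$ are disjoint. Let $\underline\zeta=(\zeta_1,\dots,\zeta_n)$ have independent components uniform on V. Then

$$\sum_aP_a(\delta\ne i(a))\ge E\sum_a\sum_{\underline x\in\Lambda^n}\exp\Big\{-M\sum_t(g_a(x_t)+\varepsilon)\Big\}\,\mathbf 1\{\delta(\underline x+\underline\zeta)\ne i(a)\}, \tag{2.5}$$

where the expectation is over $\underline\zeta$ and the seed.

Fix $\underline\zeta$ and the seed. The map $\underline x\mapsto\delta(\underline x+\underline\zeta)$ is now a deterministic procedure on the alphabet Λ with $W\le\eta n^{d+1}$ states. Put

$$T=\lfloor\xi_dn\rfloor,\qquad Y=\lfloor\varepsilon n/H^2\rfloor,\qquad \eta=\varepsilon\,(\varepsilon/(4H^2))^A .$$

For large n we have $Y\ge\varepsilon n/(2H^2)$, and so $2^AWY^{-d-1}\le\varepsilon$.

Apply Lemma 1 to the first T steps, with inputs of the form $(y,0)$. It gives an index α and two words $\underline y,\underline y'$ that lead to the same state. In coordinate α, the word $\underline y'$ has at most Y ones. By (2.2), the word $\underline y$ has at least $(1-\xi_d-\varepsilon)n-1$ ones there.

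Complete both words with $n-T$ copies of $(0,\mathbf e_\alpha)$, obtaining $\underline x$ and $\underline x'$. By (2.4),

$$\sum_tg_{1\alpha}(x_t)\le(\xi_d+2\varepsilon)n+1,\qquad \sum_tg_{2\alpha}(x'_t)\le T+H^2Y+\varepsilon n\le(\xi_d+2\varepsilon)n .$$

The two completed words receive the same decision. Hence either $\underline x$ is not assigned to class 1, or $\underline x'$ is not assigned to class 2.

For every $\underline\zeta$ and every seed, the sum under the expectation in (2.5) thus has a term of size at least $\exp\{-M(\xi_d+3\varepsilon)n-M\}$. For all n beyond a threshold that does not depend on the procedure,

$$\max_\alpha P_e^\alpha\ge\exp\{-Mn(\xi_d+4\varepsilon)\}.$$

Since $M\le c/(1-\varepsilon)$ and $(\xi_d+4\varepsilon)/(1-\varepsilon)\le\xi_d+\varepsilon_0$, part (ii) follows. ∎

We turn to the upper bounds. Assume (2.1), and choose the numbers $s_{ab}$ so that $s_{ba}=1-s_{ab}$. Define

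$$\lambda_{ab}=\frac{s_{ab}c_a}{s_{ba}c_b},\qquad \mathcal C=\{z\in\mathbb R^{mA}:\ z_b+\lambda_{ab}z_a\le0\ \text{ whenever } i(a)\ne i(b)\}. \tag{2.6}$$

Then $\lambda_{ab}\lambda_{ba}=1$. The set $\mathcal C$ is a convex cone, and it is preserved when coordinates are decreased. All positive coordinates of a vector in $\mathcal C$ belong to a single class.

**Theorem 2.** Assume (2.1), and let $\omega_n\to\infty$ arbitrarily slowly. There are nonrandomized procedures that, for all large n,

(i) use at most $\omega_nn^A$ states and are adaptive;

(ii) for a given $d\in\{0,\dots,A-1\}$, use at most $\omega_nn^{d+1}$ states and attain efficiency $\xi_d$.

*Proof.* Fix an integer $D\ge2$ and put $\varepsilon=1/D$. Lemma 2 assigns to each block of L observations a score vector $u\in\mathcal C$ with coordinates at most 1. The score can be computed with a number of states that does not depend on n. The average U of B such vectors satisfies

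$$P_a(U_a\le1-r)\le\exp\{-BLc_a(r-\varepsilon)\}\qquad\text{for all real } r. \tag{2.7}$$

Observations left over after the last block are ignored.

(i) Take $B=\lfloor n/L\rfloor$ and apply Lemma 3 to the score vectors, with $S_i=\{1,\dots,A\}$ for all i. With $O(n^A)$ states it produces $Z\in\mathcal C$ such that $Z_a\ge B(U_a-\varepsilon)$ for all a. Select the class in which Z has a positive coordinate, or any class if there is none. Under $P_a$ this is correct whenever $U_a>\varepsilon$. The error probability is therefore at most $\exp\{-BLc_a(1-2\varepsilon)\}$.

(ii) Divide the sample into D segments of $N=\lfloor n/(LD)\rfloor$ blocks each, so that $B=DN$. The *label* of a block is the class in which its score vector has a positive coordinate, or class 1 if there is none.

Before segment j, each class i is given a set $S_i^j$ of d nuisance values, chosen as described below. Two recursions run during the segment.

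The first is a majority vote on the labels. Replace each block by the m-vector with entry 1 at its label and −1 elsewhere. Apply Lemma 3 with one coordinate per class and all $\lambda_{ab}=1$, obtaining $Z^0$. Let $\tau_i^j$ be $(1+Z_i^0/N)/2$, rounded down to a multiple of ε. If $t_i^j$ is the proportion of blocks in the segment with label i, then

$$0\le\tau_i^j\le1,\qquad t_i^j\le\tau_i^j+2\varepsilon,\qquad \tau_i^j+\tau_k^j\le1\quad(i\ne k). \tag{2.8}$$

The second recursion uses truncated scores. For $a=(i,\alpha)$ set $u'_a=u_a$ if $\alpha\in S_i^j$, and $u'_a=\min(u_a,0)$ otherwise. Then $u'\in\mathcal C$, and Lemma 3 applies with the sets $S_i^j$. Divide its output by N and round each coordinate down to a multiple of ε, obtaining $z^j\in\mathcal C$.

The difference $u_a-u'_a$ is at most 1, and it vanishes unless the block has label i and $\alpha\notin S_i^j$. Hence the average of $u_a$ over the segment is at most

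$$z_a^j+\tau_i^j\,\mathbf 1\{\alpha\notin S_i^j\}+4\varepsilon. \tag{2.9}$$

At the end of the segment, store $\tau^j$ and $z^j$ and restart both recursions. The whole stored record has a number of possible values that does not depend on n. The procedure therefore uses $O(n\cdot n^d)$ states.

To choose the sets, define the *load* of $(i,\alpha)$ after j segments as

$$\sum_{l\le j}\tau_i^l\,\mathbf 1\{\alpha\notin S_i^l\}.$$

Let $S_i^{j+1}$ consist of the d values with the largest loads in class i, ties being broken by index. These sets are functions of the record.

In each segment the same amount, at most 1, is added to the $A-d$ smallest loads of a class. By induction, any two loads in a class differ by at most 1. Their mean is $(1-d/A)\sum_{l\le j}\tau_i^l$.

Let τ and $z\in\mathcal C$ be the averages of $\tau^j$ and $z^j$ over the D segments. For $a=(i,\alpha)$, inequality (2.9) and the bound on the loads give

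$$U_a\le z_a+(1-d/A)\tau_i+5\varepsilon. \tag{2.10}$$

Also $u_a\le\mathbf 1\{\text{the label is } i\}$, so (2.8) gives

$$U_a\le\tau_i+2\varepsilon. \tag{2.11}$$

The decision is made as follows. If $\tau_k>\xi_d$ for some k, select k. There is at most one such class, since $\xi_d\ge1/2$. Otherwise select the class in which z has a positive coordinate, or any class if there is none.

Suppose that $U_a>1-\xi_d+5\varepsilon$. By (2.11), $\tau_i>1-\xi_d$, so $\tau_k<\xi_d$ for every $k\ne i$. If $\tau_i>\xi_d$, class i is selected. If $\tau_i\le\xi_d$, then (2.10) and (2.2) give $z_a>0$, and again class i is selected. By (2.7), the error probability under $P_a$ is at most $\exp\{-BLc_a(\xi_d-6\varepsilon)\}$.

In both parts $BL=n-O(1)$ for fixed D. We have thus obtained, for each D, procedures with at most $C_Dn^A$ and $C_Dn^{d+1}$ states, respectively. For $n\ge n_D$ they satisfy $P_e^\alpha\le\exp\{-nc_\alpha(\xi-7/D)\}$, with $\xi=1$ and $\xi=\xi_d$, respectively. Let $D=D(n)$ tend to infinity so slowly that $n\ge n_D$ and $C_D\le\omega_n$. This completes the proof. ∎

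**Corollary.** Suppose that (2.1) holds with $\lambda_{ab}=r_a/r_b$ for some positive numbers $r_a$. Then there is an adaptive procedure with at most $\omega_nn$ states for all large n.

*Proof.* Scale the $r_a$ so that they are at most 1. The class scores $\bar u_i=\max_{a:\,i(a)=i}r_au_a$ satisfy $\bar u_i\le1$ and $\bar u_i+\bar u_k\le0$ for $i\ne k$. Apply the construction of part (i) to these vectors, with one coordinate per class. It uses $O(n)$ states and is correct under $P_a$ whenever $r_aU_a>\varepsilon$. Now use (2.7) and let ε decrease slowly, as above. ∎

The last theorem shows that no family allows a power of n below 1.

**Theorem 3.** For any family, a procedure with $W_n$ states that attains a positive efficiency satisfies $\liminf_n W_n(\log n)/n>0$.

*Proof.* Suppose that $W_n(\log n)/n\to0$ along a subsequence, and consider large n in it. Put $P=P_1^1$ and $Q=P_2^1$, and fix $0<\varepsilon<1$. Choose $C\ge1$ so that the set $F=\{|\log dP/dQ|\le C\}$ has probability at least $e^{-\varepsilon}$ under both distributions. Split the sample into $T=\lceil n/L\rceil$ blocks of length at most $L=\lceil\varepsilon^{-1}\log n\rceil$, and fix the seed.

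Given a block and a starting state q, consider for each state $q'$ the event that all observations of the block lie in F and carry q to $q'$. One of these events has P-probability at least $e^{-\varepsilon L}/W_n\ge e^{-2\varepsilon L}$, and hence Q-probability at least $e^{-2\varepsilon L-CL}$. Call its end state the 0-successor of q. Define the 1-successor by interchanging P and Q.

These successors define a deterministic machine on binary words of length T. Apply Lemma 1 with $A=1$, $d=0$ and $Y=\lfloor\varepsilon T/C\rfloor$. Since $W_n/Y\to0$, some final state is reached both by a word with at most $\varepsilon T/C$ ones and by a word with at most $\varepsilon T/C$ zeros.

This state has probability at least $e^{-3\varepsilon LT}\ge e^{-4\varepsilon n}$ under both P and Q, and its decision is wrong for one of them. Averaging over the seed gives $\limsup(P_e^1)^{1/n}\ge e^{-4\varepsilon}$. As ε is arbitrary, no positive efficiency is attained. ∎

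We can now derive (1.1) and (1.2). Theorem 3 and Theorem 2(ii) with $d=0$ give (1.1). For $\xi>1/2$, let $k=\lceil(2-1/\xi)A\rceil$, so that $\xi_{k-1}<\xi\le\xi_k$. Theorem 1 with $d=k-1$ and $\varepsilon_0<\xi-\xi_{k-1}$ gives the lower bound in (1.2). The upper bound follows from Theorem 2(i) and, when $k<A$, from Theorem 2(ii) with $d=k$.

## 3. DISCUSSION

The class and the nuisance parameter affect the memory in different ways. Under (2.1), evidence for one class can be cancelled against evidence for another, at the rates $\lambda_{ab}$. Only the leading class needs counters, which is why m does not appear in the power of n. There is no such relation between two nuisance values within one class.

The family of Theorem 1 exploits this. The early observations carry A separate counts, and the late observations determine which count decides the classification. Such samples are rare, but not rare enough for an adaptive procedure to misclassify them. The obstruction has nothing to do with borderline cases of (2.1), since the inequalities between different nuisance values are strict. Moreover, all $c_\alpha$ are equal, so Theorem 2 of Rukhin (1983) shows that even the unweighted maximum likelihood rule is adaptive for this family.

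The bounds determine the limiting trade-off. Suppose that $A\to\infty$ and the number of counters is $\theta A+o(A)$, and at least one, with $0\le\theta\le1$. Then the efficiency that can be guaranteed for all families satisfying (2.1) tends to

$$\frac1{2-\theta}.$$

For example, with $A=100$ the worst-case power of n is 1 at efficiency 1/2, between 50 and 51 at efficiency 2/3, and 100 for adaptation.

For $1/2<\xi\le A/(A+1)$, the two sides of (1.2) differ by one, and we do not determine the exact value. The upper bounds use the free clock; storing the clock multiplies the number of states by at most $n+1$. The lower bounds apply to time-invariant machines without change.

## 4. EXAMPLES

**1. Normal distributions with a common covariance matrix.** This is the first example of Rukhin (1983). Let $\Delta_{ab}$ be the Mahalanobis distance between the means of $P_a$ and $P_b$, and put $r_a=(2c_a)^{1/2}$. The integral in (2.1) equals $\exp\{-s(1-s)\Delta_{ab}^2/2\}$, so (2.1) becomes

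$$\Delta_{ab}^2\ge\frac{r_a^2}{1-s}+\frac{r_b^2}{s}.$$

The right side is smallest at $s=r_b/(r_a+r_b)$. If (2.1) holds at all, it holds for this s, and then $\lambda_{ab}=r_a/r_b$.

By the Corollary and Theorem 3, the power of n needed for adaptation is exactly 1, for all m and A and in every dimension. Theorem 1 shows that allowing unequal diagonal covariance matrices raises the worst-case power to A.

**2. A discrete memoryless channel.** Rukhin (1983) motivates adaptation by a message sent repeatedly in an unknown language. The lower bound also holds in this setting, with two messages and $2^A+A$ output letters.

Take the set Λ from the proof of Theorem 1 as the sample space. Let $f_a$ be proportional to $e^{-Mg_a}$, where, for $H\ge1$, the functions $g_a$ are as follows.

| Letter | $g_{1\alpha}$ | $g_{2\alpha}$ |
|---|---|---|
| $(y,0)$ with $y_\alpha=1$ | 0 | $H$ |
| $(y,0)$ with $y_\alpha=0$ | 1 | 1 |
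| $(0,\mathbf e_\alpha)$ | 1 | 0 |
| $(0,\mathbf e_\beta)$, $\beta\ne\alpha$ | $2H$ | $2H$ |

The normalizing constants lie between 1 and $|\Lambda|$, so (2.3) remains true. For the pair $(1,\alpha),(2,\alpha)$, the first and third rows give $G_{ab}\le H/(H+1)$, and $s=H/(H+1)$ gives equality. For a pair $(1,\alpha),(2,\beta)$ with $\beta\ne\alpha$, taking $s=1/(2H+1)$ gives

$$G_{ab}\ge\frac{2H}{2H+1}>\frac H{H+1}.$$

Choose H with $H/(H+1)>1-\varepsilon$. For large M, part (i) of Theorem 1 then holds with $c>(1-\varepsilon)M$, and $f_a(x)\ge\exp\{-M(g_a(x)+\varepsilon)\}$ on Λ. The table satisfies (2.4). The proof of part (ii) therefore applies with $\underline\zeta=0$.

The alphabet of such an example must grow with A. With J letters, the frequencies are sufficient and can be stored in $(n+1)^{J-1}$ states. A family that requires of order $n^A$ states therefore has at least $A+1$ letters.

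## APPENDIX

For a word $\underline y$ with letters in $\{0,1\}^A$, let $\nu_\alpha(\underline y)$ be the number of its letters whose coordinate α equals 1.

**Lemma 1.** Let a deterministic, possibly time-varying machine with W states read T letters from $\{0,1\}^A$. Let $0\le d<A$ and $Y\ge1$ be integers, and put $p=\binom A{d+1}WY^{-d-1}$. There are an index α and two words $\underline y,\underline y'$ of length T, leading to the same state, such that

$$\nu_\alpha(\underline y')\le Y,\qquad \nu_\alpha(\underline y)\ge(1-d/A)(1-p)T .$$

*Proof.* For a state q reachable at time t, let $\ell_\alpha(t,q)$ be the least value of $\nu_\alpha$ among the words of length t that lead to q. Appending a letter y to a minimizing word shows that

$$\ell_\alpha(t+1,\varphi_{t+1}(q,y))\le\ell_\alpha(t,q)+y_\alpha. \tag{A.1}$$

Choose thresholds $k_1,\dots,k_A$ independently and uniformly from $\{1,\dots,Y\}$. Call a time $t\in\{0,\dots,T-1\}$ *exceptional* if some state q reachable at that time has $\ell_\alpha(t,q)=k_\alpha$ for at least $d+1$ indices α. By the union bound, each time is exceptional with probability at most p. We can therefore fix thresholds for which at most $pT$ times are exceptional.

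Construct $\underline y$ letter by letter. When the machine is in state $q_t$ at time t, let coordinate α of the next letter be 1 if and only if $\ell_\alpha(t,q_t)<k_\alpha$. By (A.1) and induction, $\ell_\alpha(t,q_t)\le k_\alpha$ for all t and α. A coordinate of the next letter is thus 0 only when equality holds.

At every time that is not exceptional, the letter has at least $A-d$ ones. Hence

$$\sum_\alpha\nu_\alpha(\underline y)\ge(A-d)(1-p)T .$$

Choose α maximizing $\nu_\alpha(\underline y)$. Let $\underline y'$ be a word leading to $q_T$ that attains $\ell_\alpha(T,q_T)\le k_\alpha\le Y$. ∎

The next lemma uses standard tools: reduction to a finite partition, and empirical divergence statistics as in Hoeffding (1965).

**Lemma 2.** Assume (2.1) and let $0<\varepsilon<1$. There are a finite partition of the sample space, an integer L, and a vector u determined by the cells containing L successive observations, such that $u\in\mathcal C$ and $u_a\le1$ for all a. The average U of these vectors over B disjoint blocks satisfies (2.7).

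*Proof.* Fix a pair a, b from different classes and put $s=s_{ab}$. Divide $[-C,C]$ into intervals of length at most γ. Partition the sample space into their preimages under $\log(f_a/f_b)$ and one remaining cell. Each preimage F satisfies

$$P_a(F)^sP_b(F)^{1-s}\le e^\gamma\int_Ff_a^{\,s}f_b^{\,1-s}d\mu .$$

By mutual absolute continuity, the probability of the remaining cell tends to zero as $C\to\infty$. By Hölder's inequality, refining a partition does not increase $\sum_FP_a(F)^sP_b(F)^{1-s}$.

Take C large and γ small, form the common refinement over all pairs, and merge any null cells into a cell of positive probability. We obtain J cells whose probability vectors $p_a$ satisfy

$$\sum_{j=1}^Jp_a(j)^sp_b(j)^{1-s}\le\exp\{-(1-\varepsilon/2)(sc_a+(1-s)c_b)\} \tag{A.2}$$

for all pairs from different classes.

Let R be the empirical distribution of the cells in a block, let $K(R,p)=\sum_jR(j)\log(R(j)/p(j))$, and put

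$$u_a=1-\varepsilon/2-K(R,p_a)/c_a\le1 .$$

By Jensen's inequality,

$$sK(R,p_a)+(1-s)K(R,p_b)\ge-\log\sum_jp_a(j)^sp_b(j)^{1-s}.$$

Together with (A.2), this gives $sc_au_a+(1-s)c_bu_b\le0$. Hence $u\in\mathcal C$.

There are at most $(L+1)^J$ empirical distributions, and each has $P_a$-probability at most $\exp\{-LK(R,p_a)\}$. For large L and every a it follows that

$$E_a\exp\{-Lc_au_a\}\le(L+1)^J\exp\{-Lc_a(1-\varepsilon/2)\}\le\exp\{-Lc_a(1-\varepsilon)\}.$$

Independence of the blocks and Markov's inequality yield (2.7). ∎

**Lemma 3.** Let $\mathcal C$ be a cone of the form (2.6), with any positive coefficients satisfying $\lambda_{ab}\lambda_{ba}=1$. Let $1/\varepsilon$ be an integer, and let $S_1,\dots,S_m$ be subsets of $\{1,\dots,A\}$ of size d. Suppose that $u^1,\dots,u^N\in\mathcal C$ have all coordinates at most 1, and that $u^t_{(i,\alpha)}\le0$ whenever $\alpha\notin S_i$. There is a recursion with at most $m(N/\varepsilon+1)^d$ states that reads these vectors and produces $Z\in\mathcal C$ with

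$$Z_a\ge\sum_{t=1}^Nu_a^t-N\varepsilon,\qquad |Z_a|\le N\lambda^*\qquad\text{for all } a,$$

where $\lambda^*\ge1$ is the largest of the coefficients.

*Proof.* A state is a pair $(i,v)$, where i is a class and $v\in\{0,\varepsilon,2\varepsilon,\dots,N\}^A$ vanishes outside $S_i$. It represents the vector $Z(i,v)$ given by

$$Z_{(i,\alpha)}=v_\alpha,\qquad Z_b=-\max_\alpha\lambda_{(i,\alpha),b}\,v_\alpha\quad\text{if } i(b)\ne i .$$

This vector lies in $\mathcal C$. The inequalities involving class i hold by construction, and the others involve only nonpositive coordinates. Its coordinates are bounded in absolute value by $N\lambda^*$.

Start from $(1,0)$. On reading u in state $(i,v)$, form

$$z=Z(i,v)+u\in\mathcal C .$$

Let k be the class containing the positive coordinates of z, with $k=i$ if there are none. Let $v'_\alpha$ be $\max(z_{(k,\alpha)},0)$, rounded down to a multiple of ε. The new state is $(k,v')$.

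This is a legitimate state. If $\alpha\notin S_k$, both summands of $z_{(k,\alpha)}$ are nonpositive, so $v'_\alpha=0$. Also $\max_\alpha v'_\alpha\le\max_\alpha v_\alpha+1$, so no entry exceeds N during the N steps.

For a coordinate a in class k we have $Z(k,v')_a\ge z_a-\varepsilon$. For a coordinate b in another class we have $z_b\le0$, and $z_b\le-\lambda_{ab}z_a$ for every a in class k. Hence

$$z_b\le-\max_\alpha\lambda_{(k,\alpha),b}\max(z_{(k,\alpha)},0)\le Z(k,v')_b .$$

Thus $Z(k,v')\ge Z(i,v)+u-\varepsilon$ in every coordinate. Summing over the N steps proves the lemma. ∎
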